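# A short proof of the almost optimality of Set Membership predictors for nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a short, self-contained proof is given of the main results of Milanese and Novara on Set Membership (SM) prediction. The regression function is continuously differentiable with bounded gradient, the noise is bounded, and the data are consistent with these bounds. The domain contains all admissible regressors and is convex or, more generally, such that the gradient bound is also a Lipschitz bound. This last condition is shown to be necessary. Both prediction algorithms of Milanese and Novara are proved to be optimal within a factor 2, with the original error bounds and conditions for exact optimality. The original proof imports a theorem on the tightest bounds of the regression function and two theorems on Hyperbolic Voronoi Diagrams. Here they are replaced by one explicit formula, the smoothed maximum of an arbitrary feasible function and a single rounded cone. Only elementary calculus and the triangle inequality are used.

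## 1 Introduction

A forecast is most useful when it comes with a guarantee on its error. Set Membership methods obtain such guarantees from deterministic bounds on the system and on the noise. Let a time series be generated by:

$$y^{t+1}=f_o(w^t) \tag{1}$$

where the regressor $w^t\in\mathbb R^n$ collects lagged outputs and inputs, and $f_o$ is unknown. The value $y^{T+1}$ has to be predicted from noisy measurements taken up to time $T$.

In [1], Milanese and Novara assume that $f_o$ is of class $C^1$ with $\|f_o'\|\le\gamma$. Each measurement then confines $f_o$ between two cones, and the envelopes of these cones give bounds $\underline f\le f_o\le\overline f$. The main result, Theorem 2 of [1], concerns the midpoint of these bounds at the last measured regressor. It states that this prediction is optimal within a factor 2, bounds its error, and gives a condition for exact optimality. Theorem 3 of [1] does the same for a second algorithm. The proofs use Theorems 2, 3 and 4 of [2], which are referred to here as they are quoted in [1]. The last two describe Hyperbolic Voronoi Diagrams (HVD). The first says that $\underline f$ and $\overline f$ cannot be improved, and this is where the difficulty lies.

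For the larger class of all Lipschitz functions this difficulty is absent. The envelopes, which go back to McShane [3], are then feasible functions themselves. See Beliakov [4] for exact data, and Foucart [5, Theorem 1] for a short treatment of noisy data. That argument does not prove the theorems of [1], since the envelopes are not differentiable, and passing to a smaller class could lower the optimal error. Smoothing the envelopes by convolution keeps the gradient bound but moves their values at the data points, where there may be no room for any error (see Example 1). Smoothing that keeps both prescribed values and the Lipschitz constant is more delicate. For boundary values, it is carried out by Deville and Mudarra [6] under a strict inequality between Lipschitz constants.

In this paper the envelopes are not smoothed at all. Tightness has to be shown only at one point at a time, and a feasible $C^1$ function is available by hypothesis. It is enough to push this function up with one cone, whose tip lies over the point of interest. The cone respects the upper constraints, and pushing up cannot violate the lower ones. The construction is the same for any number and position of the data, and needs no slack in the constraints.

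The tools are standard. Smooth maxima that preserve Lipschitz constants are used, e.g., by Azagra [7], and the function $\rho$ below is the usual regularization of the positive part [8, proof of Lemma 7.6]. The final step, comparing a prediction with the center of the interval of feasible outputs, is classical [9] and is also the one taken in [1]. The contribution is the use of these tools to remove all dependence on [2] and on the structure of the diagrams.

Section 2 fixes the assumptions and the optimality notions. Section 3 contains the whole proof, and no result from the cited works is used in it. Section 4 gives three small examples.

## 2 Set Membership prediction and optimality notions

The setting is that of [1]. Let $T\ge2$, and let $\widetilde y^t,\widetilde w^t$, $t=1,\dots,T$, be the measurements of $y^t,w^t$. The norm is the Euclidean one.

**Prior assumptions on $f_o$:** for given $\gamma>0$ and $W\subseteq\mathbb R^n$,

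$$f_o\in K\doteq\{f\in C^1(W):\ \|f'(w)\|\le\gamma,\ \forall w\in W\}$$

**Prior assumptions on noise:** for given $\varepsilon^t,\delta^t\ge0$,

$$|y^{t+1}-\widetilde y^{t+1}|\le\varepsilon^t,\qquad \|w^t-\widetilde w^t\|\le\delta^t$$

**Assumptions on the domain:** $W$ contains the points $\widetilde w^t$ and the ball $B\doteq\{w:\|w-\widetilde w^T\|\le\delta^T\}$, on which functions of $K$ have to be evaluated. Moreover:

$$|f(w)-f(v)|\le\gamma\|w-v\|,\qquad\forall f\in K,\ \forall w,v\in W \tag{2}$$

By the mean value theorem, (2) holds for every convex $W$. It is used tacitly in [1], and Remark 1 shows that the main theorem fails on any domain where it does not hold.

For $t=1,\dots,T-1$, set $\overline h^t\doteq\widetilde y^{t+1}+\varepsilon^t+\gamma\delta^t$ and $\underline h^t\doteq\widetilde y^{t+1}-\varepsilon^t-\gamma\delta^t$. The envelopes are:

$$\overline f(w)\doteq\min_{t<T}\big(\overline h^t+\gamma\|w-\widetilde w^t\|\big),\qquad
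\underline f(w)\doteq\max_{t<T}\big(\underline h^t-\gamma\|w-\widetilde w^t\|\big) \tag{3}$$

**Definition 1** *The functions compatible with the data form the Feasible Systems Set:*

$$FSS^T\doteq\{f\in K:\ \underline h^t\le f(\widetilde w^t)\le\overline h^t,\ t=1,\dots,T-1\}$$

Throughout, the assumptions are taken to be validated, meaning that $FSS^T\ne\emptyset$. This is automatic when they are true, since then $f_o\in FSS^T$.

**Definition 2** *The worst case prediction error of a number $y$, and the least such error, are:*

$$WPE(y)\doteq\sup_{f\in FSS^T}\ \sup_{w\in B}|y-f(w)|,\qquad R\doteq\inf_{y\in\mathbb R}WPE(y)$$

A prediction algorithm $\phi$ maps the available information to a real number, which is also denoted by $\phi$. Thus $R$ is the infimum of $WPE(\phi)$ over all algorithms.

**Definition 3** *A prediction $y$ is optimal if $WPE(y)=R$. An algorithm $\phi$ is almost optimal if $WPE(\phi)\le2R$ for all validated data.*

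## 3 Almost optimality of the two prediction algorithms

We first show that the envelopes are tight. The statement is Theorem 2 of [2].

**Lemma 1** *For every $v\in W$:*

$$\sup_{f\in FSS^T}f(v)=\overline f(v),\qquad\inf_{f\in FSS^T}f(v)=\underline f(v)$$

**Proof.** By (2), every $f\in FSS^T$ satisfies $f(v)\le\overline h^t+\gamma\|v-\widetilde w^t\|$ for all $t<T$. Hence $f(v)\le\overline f(v)$.

Conversely, take any $g\in FSS^T$ and $s>0$. With $u_+\doteq\max(u,0)$, define:

$$k(w)\doteq\overline f(v)-\sqrt{\gamma^2\|w-v\|^2+s^2},\qquad
\rho(u)\doteq\sqrt{u_+^2+s^2}-s$$

$$f\doteq g+\rho(k-g) \tag{4}$$

Differentiation shows that $k\in K$ and that $\rho$ is $C^1$ with $0\le\rho'\le1$. Then:

- The gradient $f'=(1-\rho')g'+\rho'k'$, with $\rho'$ evaluated at $k-g$, is a convex combination of $g'$ and $k'$. Hence $f\in K$.
- From $0\le\rho(u)\le u_+$ we get $g\le f\le\max(g,k)$. By (3), $k(\widetilde w^t)\le\overline f(v)-\gamma\|v-\widetilde w^t\|\le\overline h^t$. Since $g$ is feasible, $\underline h^t\le f(\widetilde w^t)\le\overline h^t$ for all $t<T$. Hence $f\in FSS^T$.
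- From $\rho(u)\ge u-s$ we get $f(v)\ge k(v)-s=\overline f(v)-2s$.

Letting $s\to0$ proves the first equality. The second follows by changing the signs of the functions and of the values $\widetilde y^{t+1}$. ∎

Some notation is needed to state the optimality conditions. Let $\overline C^t$ be the set of points $w$ at which $t$ is the only index attaining the minimum in (3), and let $\underline C^t$ be the corresponding set for the maximum. These are the hyperbolic cells of [1], with their defining inequalities multiplied by $\gamma$.

Let $\overline t$ and $\underline t$ be any indices attaining the minimum and the maximum in (3) at $\widetilde w^T$. By continuity, this covers the choice made in [1], where $\widetilde w^T$ lies in the closures of the two cells. Let $\overline w$ and $\underline w$ be points of $B$ farthest from $\widetilde w^{\overline t}$ and $\widetilde w^{\underline t}$, respectively. Finally, set:

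$$\overline f_u\doteq\overline f(\widetilde w^T)+\gamma\delta^T,\qquad
\underline f_l\doteq\underline f(\widetilde w^T)-\gamma\delta^T$$

$$E\doteq\tfrac12\big(\overline f_u-\underline f_l\big)=\tfrac12\big[\overline f(\widetilde w^T)-\underline f(\widetilde w^T)\big]+\gamma\delta^T$$

**Theorem 1** ([1, Theorem 2]) *Under the assumptions of Section 2:*

*i) The algorithm $\phi_1^c\doteq\frac12\big[\underline f(\widetilde w^T)+\overline f(\widetilde w^T)\big]$ is almost optimal, and $WPE(\phi_1^c)\le E$.*

*ii) If $B\subseteq\overline C^{\overline t}\cap\underline C^{\underline t}$, or merely if $\overline w\in\overline C^{\overline t}$ and $\underline w\in\underline C^{\underline t}$, then the prediction $\phi_1^c$ is optimal and $WPE(\phi_1^c)=E$.*

**Proof.** By Lemma 1, the values $f(w)$ with $f\in FSS^T$ and $w\in B$ have supremum $\overline y\doteq\max_B\overline f$ and infimum $\underline y\doteq\min_B\underline f$. Therefore:

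$$WPE(y)=\max(\overline y-y,\ y-\underline y),\qquad R=\tfrac12(\overline y-\underline y) \tag{5}$$

On $B$, each term in (3) differs by at most $\gamma\delta^T$ from its value at the center $\widetilde w^T$. Thus:

$$\underline f_l\le\underline y\le\underline f(\widetilde w^T)\le\overline f(\widetilde w^T)\le\overline y\le\overline f_u \tag{6}$$

i) By (6), $\phi_1^c$ lies in $[\underline y,\overline y]$, so (5) gives $WPE(\phi_1^c)\le\overline y-\underline y=2R$. It is also the midpoint of the larger interval $[\underline f_l,\overline f_u]$, so $WPE(\phi_1^c)\le E$.

ii) If $\overline w\in\overline C^{\overline t}$, then $\overline y\ge\overline f(\overline w)=\overline h^{\overline t}+\gamma\big(\|\widetilde w^T-\widetilde w^{\overline t}\|+\delta^T\big)=\overline f_u$. With (6) and the symmetric argument, this gives:

$$\overline w\in\overline C^{\overline t}\ \Rightarrow\ \overline y=\overline f_u,\qquad
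\underline w\in\underline C^{\underline t}\ \Rightarrow\ \underline y=\underline f_l \tag{7}$$

When both hold, $E=R\le WPE(\phi_1^c)\le E$. ∎

The second algorithm of [1] is covered by the same three relations. Let $\overline{\mathcal V}$ and $\underline{\mathcal V}$ be any finite subsets of $B$ containing $\widetilde w^T$. In [1], their other elements are the vertices of the two HVD that fall in $B$. Define:

$$\overline f_l\doteq\begin{cases}\overline f_u&\text{if }\overline w\in\overline C^{\overline t}\\ \max_{\overline{\mathcal V}}\overline f&\text{otherwise}\end{cases}
\qquad
\underline f_u\doteq\begin{cases}\underline f_l&\text{if }\underline w\in\underline C^{\underline t}\\ \min_{\underline{\mathcal V}}\underline f&\text{otherwise}\end{cases}$$

**Theorem 2** ([1, Theorem 3]) *Under the assumptions of Section 2:*

*i) The algorithm $\phi_2^c\doteq\frac12(\underline f_u+\overline f_l)$ is almost optimal, and $\underline{WPE}\le WPE(\phi_2^c)\le\overline{WPE}$, where:*

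$$\underline{WPE}\doteq\tfrac12\big(\overline f_l-\underline f_u\big),\qquad
\overline{WPE}\doteq\max\big(|\phi_2^c-\underline f_l|,\ |\phi_2^c-\overline f_u|\big)$$

*ii) If $\underline{WPE}=\overline{WPE}$, then the prediction $\phi_2^c$ is optimal and $WPE(\phi_2^c)=E$.*

**Proof.** The definitions, together with (6) and (7), give:

$$\underline f_l\le\underline y\le\underline f_u\le\underline f(\widetilde w^T)\le\overline f(\widetilde w^T)\le\overline f_l\le\overline y\le\overline f_u$$

Hence $\phi_2^c\in[\underline y,\overline y]$, and $WPE(\phi_2^c)\le2R$ by (5). The same inequalities and (5) give:

$$\underline{WPE}\le R\le WPE(\phi_2^c)\le\overline{WPE},\qquad R\le E\le\overline{WPE}$$

This proves i). Under the hypothesis of ii), all five quantities coincide. ∎

**Remark 1.** Condition (2) is necessary. Given $f\in K$ and $v,w\in W$, take $T=2$, zero noise bounds, $\widetilde w^1=v$, $\widetilde y^2=f(v)$ and $\widetilde w^2=w$. Then $f$ is feasible, $\phi_1^c=f(v)$ and $E=\gamma\|w-v\|$, so the bound $WPE(\phi_1^c)\le E$ implies (2). Theorem 1 has therefore been proved on exactly those domains on which it holds for all data.

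**Remark 2.** The square roots in (4) serve only to keep $f$ differentiable. For $s=0$ the formula reads $f(w)=\max\big(g(w),\ \overline f(v)-\gamma\|w-v\|\big)$, and the same proof gives both theorems when $K$ is the class of all $\gamma$-Lipschitz functions.

## 4 Examples

The examples are not needed for the proofs. In all of them $\gamma=1$, $W=\mathbb R^n$, and the regressor consists of inputs only. The points $\widetilde w^t$ and the intervals $[\underline h^t,\overline h^t]$ can then be prescribed freely, by taking $\delta^t=0$ for $t<T$ and choosing $\widetilde y^{t+1}$ and $\varepsilon^t$.

**Example 1: Data with no room for smoothing**

Let $n=1$, with the interval $[-1,0]$ at the point $0$ and the interval $[1,2]$ at the point $1$. The function $g(w)=w$ is feasible, and $\overline f(w)=|w|$. Every feasible $f$ equals $g$ on $[0,1]$, so $f'(0)=1$.

The convolution of $\overline f$ with an even mollifier has derivative $0$ at the origin. It is therefore not feasible, even after a constant is added. Moreover, no feasible $f$ attains the value $\overline f(-1)=1$ at $-1$, since this would force $f'(0)=-1$. Formula (4) nevertheless gives feasible functions with $f(-1)\ge1-2s$.

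**Example 2: The factor 2 is sharp for $\phi_1^c$**

Let $n=1$ and $B=[-1,1]$. Prescribe the interval $[-|j|/N,\,0]$ at the point $j/N$, for $j=-N,\dots,N$. The zero function is feasible, $\underline f(w)=-|w|$, and $\overline f(w)$ is the distance from $w$ to the grid. Thus $\phi_1^c=0$, $\underline y=-1$ and $\overline y=1/(2N)$. By (5):

$$\frac{WPE(\phi_1^c)}{R}=\frac{4N}{2N+1}\to2\qquad(N\to\infty)$$

**Example 3: Is the second algorithm always better?**

Remark 2 of [1] states without proof that $WPE(\phi_2^c)\le WPE(\phi_1^c)$. This inequality is not part of either theorem, and it can fail.

Let $n=2$, $\widetilde w^T=0$ and $\delta^T=12$. Prescribe the value $1$ at $\widetilde w^1=(5,0)$ and the interval $[0,12]$ at $\widetilde w^2=(-5,0)$. The constant $1$ is feasible, $\overline t=\underline t=1$, $\overline f(0)=6$ and $\underline f(0)=-4$. Hence $WPE(\phi_1^c)\le E=17$.

Since $\overline C^1=\mathbb R^2$, we have $\overline f_l=18$. The point $\underline w=(-12,0)$ is not in $\underline C^1$. The lower diagram consists of two cells separated by one branch of a hyperbola, so it has no vertices and $\underline f_u=-4$. Therefore $\phi_2^c=7$. Since $\underline y\le\underline f(0,12)=-12$, (5) gives $WPE(\phi_2^c)\ge19$.

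## 5 Conclusions

The two prediction theorems of [1] have been proved for the original $C^1$ class, for all validated data, and on every domain that contains the admissible regressors and satisfies the necessary condition (2). The only construction is formula (4), which raises a feasible function at a chosen point until it is arbitrarily close to the envelope. The rest is a comparison of nested intervals. Hyperbolic cells are needed to state the optimality conditions and the second algorithm, but the proofs use nothing about them beyond their definition.

## References

[1] M. Milanese and C. Novara, "Set Membership prediction of nonlinear time series," *IEEE Transactions on Automatic Control*, vol. 50, 2005.

[2] M. Milanese and C. Novara, "Set Membership identification of nonlinear systems," *Automatica*, vol. 40, pp. 957–975, 2004.

[3] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

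[4] G. Beliakov, "Interpolation of Lipschitz functions," *Journal of Computational and Applied Mathematics*, vol. 196, pp. 20–44, 2006.

[5] S. Foucart, "Learning the maximum of a Hölder function from inexact data," arXiv:2509.25209, 2025.

[6] R. Deville and C. Mudarra, "Approximation of Lipschitz functions preserving boundary values," arXiv:1810.04205, 2018.

[7] D. Azagra, "Global and fine approximation of convex functions," arXiv:1201.4760, 2012.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Berlin: Springer-Verlag, 1983.

[9] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.
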